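# BAYESIAN LEARNING OF POLYLOGARITHMICALLY SPARSE SIGNAL REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse Bayesian learning (SBL), which includes the relevance vector machine (RVM), usually keeps far fewer basis vectors than the number $N$ of measurements. The theorem of Wipf and Rao guarantees only that its stable fixed points keep at most $N$. We characterize these points geometrically and bound their support by a numerical rank of the dictionary. We then consider the RVM with a fixed Gaussian kernel, applied to noisy samples of a superposition of kernel functions. In one dimension, with high probability, every stable fixed point has $O(\log N/\log\log N)$ relevance vectors. In any dimension $d$, the EM algorithm converges from almost every initialization of moderate size to a solution with $O((\log N/\log\log N)^d)$ relevance vectors. A matching lower bound shows that both orders are exact.

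## 1. INTRODUCTION

Many problems in signal processing and regression call for explaining data with a few elements of a large dictionary. The standard model is

$$t=\Phi w+\epsilon, \tag{1}$$

with dictionary $\Phi\in\mathbb R^{N\times M}$, targets $t$, noise $\epsilon$, and weights $w$ that we would like to be mostly zero. In kernel methods, $M=N$ and $\Phi_{ij}=K(x_i,x_j)$. Support vector machines generally retain a constant fraction of a noisy sample [1]. Tipping introduced the RVM, and SBL more generally, as a much sparser alternative [2].

The theoretical support for this sparsity is due to Wipf and Rao [3, 4]. They showed that the EM algorithm for SBL approaches its fixed points, and that the stable ones have at most $N$ nonzero entries. The same bound was later obtained for more general priors [5]. Other work treats the pruning of a single weight [6], algorithms with stationarity guarantees [7, 8], and large random dictionaries [9]. For the RVM, however, the bound $N$ excludes nothing, and we know of no published bound of smaller order. A similar gap for nonparametric maximum likelihood in Gaussian mixtures was closed by Polyanskiy and Wu [10] and, in higher dimensions, by Han, Shen and Wu [11]. Their objective is concave, whereas the SBL evidence can have many local maxima.

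In this paper, we replace $N$ by a numerical rank of the dictionary (Theorem 1). For the Gaussian RVM, we then find the exact worst-case order of the number of relevance vectors. We do so for the output of EM in any dimension (Theorem 2), and for all stable fixed points in one dimension, however poor their evidence (Theorem 3). We begin by fixing notation.

## 2. SPARSE BAYESIAN LEARNING

### 2.1. The Algorithm

We assume that the columns $\phi_i$ of $\Phi$ are nonzero and that no two are parallel. Without this assumption, a variance can be split freely among copies of one column. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set.

SBL uses independent priors $w_i\sim\mathcal N(0,\gamma_i)$ and a noise variance $\sigma^2>0$, which we hold fixed. Put

$$\Gamma=\operatorname{diag}(\gamma),\qquad \Sigma=\sigma^2I+\Phi\Gamma\Phi^T,\qquad S_i=\phi_i^T\Sigma^{-1}\phi_i,\qquad Q_i=\phi_i^T\Sigma^{-1}t .$$

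Maximizing the evidence over $\gamma\ge0$ amounts to minimizing

$$\ell(\gamma)=\log\det(\Sigma/\sigma^2)+t^T\Sigma^{-1}t,$$

and $\partial_i\ell=S_i-Q_i^2$. The posterior mean of the weights is $\mu_i=\gamma_iQ_i$. The EM algorithm iterates the map

$$T(\gamma)_i=\gamma_i-\gamma_i^2S_i+\gamma_i^2Q_i^2. \tag{2}$$

Since $\gamma_iS_i<1$, positive vectors remain positive. For such vectors, the usual EM majorization gives

$$\ell(\gamma)-\ell(T(\gamma))\ge\sum_i(\rho_i-1-\log\rho_i),\qquad \rho_i=T(\gamma)_i/\gamma_i. \tag{3}$$

### 2.2. Stable Fixed Points

Let $A$ be the support of $\gamma$ and $m=|A|$. Then $\gamma$ is a fixed point exactly when $Q_i^2=S_i$ for all $i\in A$. At such a point the Jacobian of $T$ is $I-\Gamma^2\nabla^2\ell$.

We call a fixed point *stable* if this Jacobian has no eigenvalue greater than one. Equivalently, the $A\times A$ block of $\nabla^2\ell$ is positive semidefinite (psd). Every local maximum of the evidence is stable in this sense, as is every Lyapunov stable fixed point.

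No bound below $N$ can hold for all data. If $\Phi$ is invertible and $w=\Phi^{-1}t$ has no zero entry, then at $\sigma=0$ the cost is $\sum_i(\log\gamma_i+w_i^2/\gamma_i)$ up to a constant. Its minimum is nondegenerate, has full support, and persists for small $\sigma$. A better bound must therefore reflect the precision at which the dictionary is observed.

## 3. CONVERGENCE TO SOLUTIONS OF LOW NUMERICAL RANK

For a matrix $\Psi$, let $r_\eta(\Psi)$ be the least dimension of a subspace $V$ such that

$$\operatorname{dist}(g,V)\le\eta|g|\quad\text{for every linear combination $g$ of two columns of $\Psi$.}$$

Thus $r_\eta(\Psi)\le r_0(\Psi)=\operatorname{rank}\Psi$. We also write $\theta_m=8\sqrt{\pi\log 2m}$.

At a fixed point, define $u_i=\Sigma^{-1/2}\phi_i/Q_i$ for $i\in A$. These are distinct unit vectors, and $u_i^T\Sigma^{-1/2}t=1$. Three lemmas precede the first theorem.

**Lemma 1:** A fixed point is stable if and only if there are points $y_i$ of norm $\sqrt2$ in a Euclidean space with $|y_i-y_j|=|u_i-u_j|^2$ for all $i,j\in A$.

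*Proof:* Differentiation gives the known formula [6, 9]

$$\partial_i\partial_j\ell=2Q_iQ_j\,\phi_i^T\Sigma^{-1}\phi_j-(\phi_i^T\Sigma^{-1}\phi_j)^2.$$

For $i,j\in A$, it follows that

$$\frac{\partial_i\partial_j\ell}{S_iS_j}=2u_i^Tu_j-(u_i^Tu_j)^2=1-\tfrac14|u_i-u_j|^4 .$$

This matrix has unit diagonal, so it is psd exactly when it is the Gram matrix of some unit vectors $y_i/\sqrt2$. The entries of such a Gram matrix are $1-\frac14|y_i-y_j|^2$. ∎

The next proof uses the method of Ball [12] and of Narcowich and Ward [13] for distance matrices.

**Lemma 2:** Let $\gamma$ be a stable fixed point. Suppose that $v\in\mathbb R^A$ satisfies $\sum_iv_i=0$, and that $|u_i-u_j|\ge\delta>0$ for distinct $i,j$ in the support of $v$. Then

$$\Big|\sum_iv_iu_i\Big|^2\ge 2\delta^2|v|^2/\theta_m .$$

*Proof:* Let $E_s$ be the psd matrix with entries $e^{-s|y_i-y_j|^2}$, indexed by the support of $v$. Since $2\sqrt\pi\,|y|=\int_0^\infty(1-e^{-s|y|^2})s^{-3/2}ds$, Lemma 1 gives

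$$\Big|\sum_iv_iu_i\Big|^2=-\frac12\sum_{i,j}v_iv_j|y_i-y_j|=\frac1{4\sqrt\pi}\int_0^\infty v^TE_sv\;s^{-3/2}\,ds .$$

For $s\ge\delta^{-4}\log2m$, the off-diagonal entries of $E_s$ are at most $1/(2m)$, so $E_s\succeq I/2$. Integrating over this range gives the claim. ∎

The third lemma combines standard arguments, namely Sard's theorem and saddle avoidance as in [14]. We include it to connect our sparsity bounds with the algorithm.

**Lemma 3:** Let $\Phi$ have full column rank. For almost every $t$, EM converges to a fixed point from every $\gamma^0>0$, and the limit is stable for almost every $\gamma^0>0$.

*Proof:* We have $\Phi_A^T\Sigma=(\sigma^2I+\Phi_A^T\Phi_A\Gamma_A)\Phi_A^T$. Hence a fixed point with support $A\neq\emptyset$ satisfies, for some choice of signs,

$$\Phi_A^Tt=(\sigma^2I+\Phi_A^T\Phi_A\Gamma_A)\big(\pm\sqrt{S_i}\big)_{i\in A}.$$

The right side is a smooth function of $\gamma_A$ on the open set where $\Sigma\succ0$, which contains the closed orthant. Since $\Phi_A^T$ is onto, Sard's theorem shows that, for almost every $t$, the left side is a regular value for all $A$ and all signs. Each bounded set then contains finitely many fixed points.

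The cost $\ell$ is coercive. By (3), an orbit is therefore bounded and its increments tend to zero. Its limit set is connected and consists of fixed points, so it is a single point.

At an unstable fixed point, split $\mathbb R^M=E_+\oplus E_0$ according to whether the eigenvalues of the Jacobian exceed one in modulus. Choose norms in which the Jacobian expands $E_+$ by at least some $\alpha>1$ and has norm less than $\alpha$ on $E_0$. Consider two distinct orbits in a sufficiently small closed ball about the point. If their difference has an $E_+$ component at least as large as its $E_0$ component, then this property persists and the $E_+$ component grows geometrically. So the closed set of points whose orbits stay in the ball meets each translate of $E_+$ at most once. By Fubini's theorem, it is null.

Finally, the Jacobian determinant of $T$ is rational and equals one at the origin. Thus $T$ is a local diffeomorphism off a null set, and preimages of null sets are null. A countable union over iterations and unstable fixed points completes the proof. ∎

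**Theorem 1:** For every $t$ and $\sigma>0$, the active columns of a stable fixed point are linearly independent. For $0<\eta<\theta_N^{-1/2}$, their number satisfies

$$m\le1+\Big(1-\frac{\log\theta_N}{2\log(1/\eta)}\Big)^{-1}r_\eta(\Sigma^{-1/2}\Phi). \tag{4}$$

In particular, with $\eta=1/\theta_N$,

$$m\le 1+2r_{\eta}(\Sigma^{-1/2}\Phi)\le1+2r_{\eta/\sqrt{\operatorname{cond}\Sigma}}(\Phi). \tag{5}$$

If $\Phi$ has full column rank, EM converges to such a point for almost every $t$ and almost every $\gamma^0>0$.

*Proof:* If $\sum v_iu_i=0$, the inner product with $\Sigma^{-1/2}t$ gives $\sum v_i=0$, and Lemma 2 gives $v=0$. This proves independence, and so $m\le N$.

Suppose $n=m-1\ge1$. Order the $u_i$ greedily, choosing each $u_j$ to maximize its distance $\delta_j$ from $\{u_1,\dots,u_{j-1}\}$. The $\delta_j$ are nonincreasing, so $u_1,\dots,u_j$ are $\delta_j$-separated. For $j\geq2$, let $e_j=(u_j-u_{j'})/\delta_j$, where $u_{j'}$ is a nearest predecessor of $u_j$.

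Subtracting any combination of $e_2,\dots,e_{j-1}$ from $e_j$ leaves $\delta_j^{-1}\sum_{i\le j}v_iu_i$, with $v_j=1$ and $\sum v_i=0$. By Lemma 2, this vector has squared norm at least $2/\theta_N$. The Gram determinant of the $n$ unit vectors $e_j$ is therefore at least $(2/\theta_N)^n$.

Let $V$ attain $r=r_\eta(\Sigma^{-1/2}\Phi)$. We may assume $n>r$. Apply the linear map that fixes $V$ and multiplies $V^\perp$ by $1/\eta$. The image of each $e_j$ has squared norm at most 2. On the span of the $e_j$, the map has all singular values at least 1, and at least $n-r$ of them equal $1/\eta$. Hadamard's inequality yields

$$\eta^{-2(n-r)}(2/\theta_N)^n\le2^n,$$

which is (4). The second inequality in (5) follows by applying $\Sigma^{-1/2}$ to an approximating subspace for $\Phi$. The last assertion is Lemma 3. ∎

## 4. RESULTS FOR RELEVANCE VECTOR MACHINES

The bound (5) involves $\Sigma$, whose condition number is not controlled in advance. We now remove this dependence for the Gaussian RVM.

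### 4.1. Setting

Let $\Omega=[0,1]^d$ and $K(x,z)=e^{-\beta|x-z|^2/2}$, with $\beta>0$ fixed. Let $X=\{x_1,\dots,x_N\}$ consist of distinct points of $\Omega$, so that $\Phi_{ij}=K(x_i,x_j)$ is positive definite. For fixed $a\in(0,1]$, $B\ge1$ and $\sigma_0>0$, we assume the following.

* **(A1)** Every point of $\Omega$ is within $N^{-a}$ of $X$ in the maximum norm.
* **(A2)** The targets are $t=f+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma_0^2I)$ and $f_i=\int_\Omega K(x_i,z)\,d\nu(z)$ for a signed measure $\nu$ of total variation at most $B$.

For $a<1/d$, (A1) holds for large regular grids, and with high probability for samples from a density bounded below. Assumption (A2) includes (1) with any $\|w\|_1\le B$. The generating weights need not be sparse.

We rescale so that $\sigma=1$. Positive constants $c,C$ depend only on $d,\beta,a,B,\sigma_0$ and may change from line to line. We take $N$ large in terms of these parameters and set

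$$k=\frac{\log N}{\log\log N},\qquad L=\lceil N^{a/3}\rceil,\qquad D(\gamma)=\log\det\Sigma,\qquad \Delta(\gamma)=\operatorname{tr}(I-\Sigma^{-1}).$$

For fixed $C$ and $b$, we have $(C/p)^{p/2}\le N^{-b}$ once $p$ exceeds a suitable multiple of $k$. We use this repeatedly, along with the identity

$$y^T\Sigma^{-1}y=\min_w\Big(|y-\Phi w|^2+\sum_{i\in A}w_i^2/\gamma_i\Big), \tag{6}$$

where $w$ is supported on $A$.

Put $\omega(x)=e^{-\beta|x|^2/2}$, which lies between $c$ and 1 on $\Omega$. For a function $g$ on $\Omega$, let $\|g\|$ be its supremum norm and let $[g]=(\omega(x_i)g(x_i))_{i\le N}$. With $\psi_z(x)=\omega(z)e^{\beta z\cdot x}$, we have $\phi_i=[\psi_{x_i}]$ and $f=[F]$, where $F=\int\psi_z\,d\nu(z)$.

### 4.2. The Output of the Algorithm

We need three more lemmas. The first is a norming set argument in the style of [15].

**Lemma 4:** Suppose every point of $\Omega$ is within $1/(4dL^2)$ of a set $X'\subseteq X$ in the maximum norm, as holds for $X'=X$. Then $\|P\|\le2\max_{X'}|P|$ for all polynomials $P$ of degree less than $L$. If $\|\partial^\alpha g\|\le C^{|\alpha|}\Lambda$ for every multi-index $\alpha$, of order $|\alpha|$, then

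$$\|g\|\le2\max_{X'}|g|+e^{-2L}\Lambda,\qquad \|\partial_jg\|\le4L^2\max_{X'}|g|+e^{-2L}\Lambda .$$

*Proof:* Markov's inequality gives $\|\partial_jP\|\le2L^2\|P\|$, so $\|P\|\le\max_{X'}|P|+\|P\|/2$. Apply both inequalities to the Taylor polynomial of $g$ of degree $L-1$ at the origin. This polynomial approximates $g$ and its first derivatives to within $(C/L)^L\Lambda$. ∎

The next lemma shows that each large eigenvalue of $\Sigma$ adds at most $d$ to our bound on the numerical rank.

**Lemma 5:** Fix $b\ge1$. Suppose $\|\gamma\|_1\le e^L$, and let $n$ be the number of eigenvalues of $\Phi\Gamma\Phi^T$ exceeding $N^b$. Then each of the following is at most $dn+C_bk^d$:

1. the number of eigenvalues of $\Phi\Gamma\Phi^T$ exceeding $N^{-2}$;
2. $\Delta(\gamma)$;
3. $r_{1/N}(\Sigma^{-1/2}\Phi)$.

If $\gamma$ is also a stable fixed point, then $m\le2dn+C_bk^d$.

*Proof:* Let $g_v=\sum_i\sqrt{\gamma_i}\,v_i\psi_{x_i}$, so that $[g_v]=\Phi\Gamma^{1/2}v$. Let $\mathcal G$ consist of two families of functions:

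* the $g_v$ with $|v|\le1$;
* the combinations $g$ of two of the $\psi_{x_i}$ with $[g]^T\Sigma^{-1}[g]\le1$.

Let $W$ be the space of all $g_v$ with $v$ in the span of the top $n$ right singular vectors of $\Phi\Gamma^{1/2}$. We first show that, in the supremum norm,

$$\operatorname{dist}(\partial_j^pg,W)\le C^pN^b\qquad(g\in\mathcal G,\ p\ge1,\ j\le d). \tag{7}$$

*The first family.* If $v$ is orthogonal to the top $n$ singular vectors, then $|[g_v]|\le N^{b/2}|v|$. Lemma 4 applies with $\Lambda=Ce^{L/2}|v|$. Consequently $\operatorname{dist}(g_v,W)\le CN^{b/2}|v|$ for every $v$. Since $\partial_j^pg_v=g_{v'}$ with $|v'|\le\beta^p|v|$, (7) follows.

*The second family.* Write $g=e^{\lambda\cdot x}\big(a_1+a_2(e^{\zeta\cdot x}-1)\big)$, where $\lambda$ and $\lambda+\zeta$ lie in $[0,\beta]^d$. Evaluating at the origin and at the $j$th unit vector gives $|a_2\zeta_j|\le C\|g\|$. Hence

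$$\partial_jg=\lambda_jg+a_2\zeta_je^{(\lambda+\zeta)\cdot x}$$

has norm at most $C\|g\|$. It is a combination of the same two exponentials, so iteration gives $\|\partial^\alpha g\|\le C^{|\alpha|}\|g\|$. Lemma 4 now yields

$$\|g\|\le C|[g]|\le C\lambda_{\max}(\Sigma)^{1/2}\le C\sqrt N e^{L/2}.$$

By (6), there is a $v$ with $|v|^2+|[g-g_v]|^2\le1$. Lemma 4 with $\Lambda=e^L$ bounds both $\|g-g_v\|$ and $\|\partial_j(g-g_v)\|$ by $CL^2\le CN$. Thus $g$ and $\partial_jg$ are within $CN^b$ of $W$. Linear interpolation of $s\mapsto s^p$ at $\lambda_j$ and $\lambda_j+\zeta_j$ expresses $\partial_j^pg$ as a combination of $g$ and $\partial_jg$, with coefficients at most $C^p$ in modulus. This proves (7).

*Integration.* Let $\mathcal I_j$ denote interpolation in the $j$th variable at $p$ Chebyshev nodes of $[0,1]$. Its norm is at most $Cp$. Let $\mathcal J_j$ denote $p$-fold integration from 0 in that variable, and set

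$$\mathcal T_j=\mathcal I_1\cdots\mathcal I_{j-1}(1-\mathcal I_j)\mathcal J_j .$$

The interpolation remainder formula gives $\|\mathcal T_j\|\le(Cp)^{d-1}/p!$. Also, $1-\mathcal I_j$ annihilates $g-\mathcal J_j\partial_j^pg$, which has degree less than $p$ in the $j$th variable. Telescoping gives

$$g=\mathcal I_1\cdots\mathcal I_d\,g+\sum_{j=1}^d\mathcal T_j\partial_j^pg .$$

Let $V$ be the sum of the spaces $\mathcal T_jW$ and the space of polynomials of degree less than $p$ in each variable. Then $\dim V\le dn+p^d$. By (7), every $g\in\mathcal G$ is within $(C/p)^pN^b$ of $V$.

With $p=\lceil C_bk\rceil$, we obtain $\operatorname{dist}([g],[V])\le1/N$ for all $g\in\mathcal G$. The first family gives claim 1, which implies claim 2. The second family gives claim 3, because $\Sigma^{-1/2}$ is a contraction. The bound on $m$ follows from (5). ∎

The projection identity in the next lemma is due to Dereziński, Khanna and Mahoney [16, Lemma 5].

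**Lemma 6:** Draw $Z\subseteq\{1,\dots,N\}$ with probability $\det(\Phi_Z^T\Phi_Z)\prod_{i\in Z}\gamma_i/\det\Sigma$, and let $\Pi_Z$ be the orthogonal projector onto the span of $\Phi_Z$. Then

$$\mathbb E\,\Pi_Z=I-\Sigma^{-1},\qquad \mathbb E|Z|=\Delta(\gamma),\qquad \operatorname{Var}|Z|\le\Delta(\gamma).$$

*Proof:* Expansion in principal minors gives $\mathbb E s^{|Z|}=\det(I+s\Phi\Gamma\Phi^T)/\det\Sigma$. So the probabilities sum to one, and $|Z|$ has the law of a sum of independent Bernoulli variables with total mean $\Delta$. The same expansion, with a column $y$ appended to $\Phi\Gamma^{1/2}$, gives

$$1+y^T\Sigma^{-1}y=\frac{\det(\Sigma+yy^T)}{\det\Sigma}=1+\mathbb E|(I-\Pi_Z)y|^2 .\qquad∎$$

**Theorem 2:** Assume (A1) and (A2). With probability at least $1-1/N$, for almost every $\gamma^0\in[1/B,N^B]^N$, EM converges to a stable fixed point with

$$m\le C\Big(\frac{\log N}{\log\log N}\Big)^d,\qquad \frac1N|\Phi\mu-f|^2\le \frac{Ck^d\log N}{N}.$$

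For the signal given by $d\nu=dz/\omega(z)$, all these limits also satisfy $m\ge c(\log N/\log\log N)^d$.

*Proof:* Since $t$ has a density, Lemma 3 almost surely gives convergence and stability. Put $U(\gamma)=D(\gamma)+f^T\Sigma^{-1}f$.

*Step 1: comparing $\ell$ with $U$.* Let $\Pi_Z'$ project onto the span of $f$ and $\Phi_Z$. Apply the tail bound $\Pr(\chi_r^2\ge2r+3s)\le e^{-s}$ with $s=2(|Z|+1)\log N$, and sum over $Z$. With probability at least $1-1/N$,

$$|\Pi_Z'\epsilon|^2\le C(|Z|+1)\log N\quad\text{for all }Z. \tag{8}$$

We work on this event, on which $|t|^2\le CN\log N$. The vector $f_Z=(I-\Pi_Z)f$ lies in the range of $\Pi_Z'$, so

$$|(I-\Pi_Z)t|^2-|\epsilon|^2-|f_Z|^2=2\epsilon^Tf_Z-|\Pi_Z\epsilon|^2$$

has modulus at most $\frac12|f_Z|^2+3|\Pi_Z'\epsilon|^2$. Averaging with Lemma 6 gives, for every $\gamma$,

$$\big|\ell(\gamma)-|\epsilon|^2-U(\gamma)\big|\le\tfrac12f^T\Sigma^{-1}f+C_1(\Delta(\gamma)+1)\log N .$$

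In Lemma 5 we have $n\le D(\gamma)/(b\log N)$. Taking $b=\max(1,2dC_1)$, we obtain

$$\big|\ell(\gamma)-|\epsilon|^2-U(\gamma)\big|\le\tfrac12U(\gamma)+Ck^d\log N\qquad\text{if }\|\gamma\|_1\le e^L. \tag{9}$$

*Step 2: the initial point.* At $\gamma^0$, all eigenvalues of $\Phi\Gamma\Phi^T$ are at most $N^{B+2}$. Lemma 5 with $b=B+2$ gives $D(\gamma^0)\le Ck^d\log N$.

By Lemma 4 and the Hahn–Banach theorem, there is a $w$ with $\|w\|_1\le C$ such that

$$\sum_iw_i\omega(x_i)P(x_i)=\int P\omega\,d\nu$$

for all polynomials $P$ of degree less than $L$. Taylor approximation of $z\mapsto e^{\beta z\cdot x}$ then gives $|f-\Phi w|\le1$. By (6), $f^T\Sigma^{-1}f\le C$ at $\gamma^0$. Hence $U(\gamma^0)\le Ck^d\log N$.

*Step 3: the orbit stays where (9) holds.* Suppose an iterate $\gamma$ satisfies $\|\gamma\|_1\le e^L$, as $\gamma^0$ does. Since $\ell(\gamma)\le\ell(\gamma^0)$, (9) gives $U(\gamma)\le Ck^d\log N$. Because $|\phi_i|\ge1$,

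$$\|\gamma\|_1\le\operatorname{tr}(\Phi\Gamma\Phi^T)\le e^{D(\gamma)}\le e^{L/2}.$$

Moreover, $\gamma_iQ_i^2\le\gamma_iS_i|t|^2\le|t|^2$. So (2) gives $\|T(\gamma)\|_1\le(1+|t|^2)e^{L/2}\le e^L$. By induction, these bounds hold along the whole orbit and at its limit.

At the limit, Lemma 5 with $b=1$ gives $m\le Ck^d$ and $\Delta\le Ck^d$. Also $\Phi\mu-f=-\Sigma^{-1}f+(I-\Sigma^{-1})\epsilon$. By Lemma 6 and (8),

$$|\Phi\mu-f|^2\le2f^T\Sigma^{-1}f+2\,\mathbb E|\Pi_Z\epsilon|^2\le Ck^d\log N. \tag{10}$$

*Step 4: the lower bound.* We use the rank of a moment matrix, a familiar device in the approximation of mixtures [17]. Now $F(x)=\int_\Omega e^{\beta z\cdot x}dz$. Put $\hat F=\sum_i\mu_i\psi_{x_i}$, and note that $\|\mu\|_1\le\|\gamma\|_1\sqrt N|t|\le e^L$.

Partition $\Omega$ into cubes of side $1/(4dL^2)$. By (A1), each has at least $cN^{a/3}$ points of $X$ in its interior. Thus $X$ contains at least $cN^{a/3}$ disjoint sets $X'$ to which Lemma 4 applies. By (10), one of them has $\max_{X'}|\hat F-F|^2\le CN^{-a/3}k^d\log N$. Lemma 4 with $\Lambda=Ce^L$ gives

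$$\|\hat F-F\|\le N^{-a/7}. \tag{11}$$

Let $q=\lfloor m^{1/d}\rfloor+2$, and let $z_\alpha=\alpha/(2q)$ for $\alpha\in\{0,\dots,q-1\}^d$. The matrix $(\hat F(z_\alpha+z_{\alpha'}))$ has rank at most $m<q^d$. The matrix $(F(z_\alpha+z_{\alpha'}))$ equals $Y^{\otimes d}$, where

$$v^TYv=\int_0^1P_v\big(e^{\beta s/(2q)}\big)^2ds,\qquad P_v(y)=\sum_{i<q}v_iy^i .$$

For $\tau\in[0,1/q)$, the $q$ nodes $\exp(\beta(\tau+i/q)/(2q))$, $0\le i<q$, are bounded and $c/q^2$-separated. Lagrange interpolation bounds $|v|^2$ by $q^{Cq}$ times the sum of $P_v^2$ over these nodes. Integrating over $\tau$ gives $\lambda_{\min}(Y)\ge q^{-Cq}$.

Testing the two matrices on a null vector of the first and using (11), we get $q^{-Cq}\le q^dN^{-a/7}$. Hence $q\log q\ge c\log N$, and $m\ge ck^d$. ∎

### 4.3. All Stable Fixed Points

The preceding proof uses the fact that EM improves on the initial evidence. For $d=1$, which we assume from now on, we can dispense with any information about the evidence or the size of $\gamma$. Two further lemmas are needed.

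**Lemma 7:** If $p\ge1$ is an integer and $\Delta(\gamma)\ge p+1$, then $f^T\Sigma^{-1}f\le N(C/p)^{2p}$.

*Proof:* Let $e_\lambda=[e^{\lambda x}]$ for $\lambda\in[0,\beta]$. Let $\xi$ be the measure with mass $\gamma_i\omega(x_i)^2$ at $\beta x_i$, so that $\Phi\Gamma\Phi^T=\int e_\lambda e_\lambda^T\,d\xi$. It has at least $p+1$ atoms.

Let $\pi_0,\dots,\pi_p$ be its monic orthogonal polynomials, and put $h_j=\int\pi_j^2d\xi$. Their zeros are simple and lie in $[0,\beta]$, so $|\pi_j|\le\beta^j$ there. Since $\pi_p$ has least norm among monic polynomials of degree $p$, comparison with $\lambda^{p-j}\pi_j$ gives $h_p\le\beta^{2(p-j)}h_j$.

Interpolate $\lambda\mapsto e_\lambda$ at the zeros of $\pi_p$. The remainder $R_\lambda$ satisfies $|R_\lambda|\le C\sqrt N|\pi_p(\lambda)|/p!$. The interpolant takes values in a space of dimension at most $p$, so

$$p+1\le\Delta\le p+\int|R_\lambda|^2d\xi\le p+CNh_p/(p!)^2 .$$

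Thus $1/h_p\le CN/(p!)^2$.

Fix $\lambda$ and put $\kappa(s)=\sum_{j<p}\pi_j(\lambda)\pi_j(s)/h_j$. Then $\int\kappa^2d\xi\le p\beta^{2p}/h_p$. Integration against $\kappa\,d\xi$ evaluates polynomials of degree less than $p$ at $\lambda$. Therefore

$$e_\lambda=\int\kappa(s)e_s\,d\xi(s)+\Big(R_\lambda-\int\kappa(s)R_s\,d\xi(s)\Big).$$

The first term is $\Phi w$ for a $w$ with $\sum_{i\in A} w_i^2/\gamma_i=\int\kappa^2d\xi\le CNp\beta^{2p}/(p!)^2$. By Cauchy–Schwarz, the squared norm of the second term obeys a bound of the same form. Hence (6) gives $e_\lambda^T\Sigma^{-1}e_\lambda\le N(C/p)^{2p}$. The claim follows from $f=\int\omega(z)e_{\beta z}\,d\nu(z)$ and the triangle inequality. ∎

Let $V_J=\{[P]:\deg P<J\}$, and let $\Theta_J$ be the orthogonal projector onto $V_J$.

**Lemma 8:** There is a constant $C_2$ such that, whenever $J\ge\max(2|Z|,C_2k)$, the matrix $(I-\Theta_J)\Pi_Z$ has operator norm at most $N^{-2}$.

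*Proof:* We may assume $J<N$ and $j=|Z|\ge1$. Let $g$ be a combination of the $\psi_{x_i}$ with $i\in Z$, and let $\Lambda$ be its maximum modulus on the closed complex unit disc.

Interpolate $\lambda\mapsto\lambda^l$ at the $j$ exponents $\beta x_i$. By Newton's formula, the coefficients of the interpolant have absolute sum at most $\sum_i\binom li\beta^{l-i}(1+\beta)^i=(1+2\beta)^l$. Together with Cauchy's estimate, this gives

$$|g^{(l)}(0)|\le(1+2\beta)^l\max_{i<j}|g^{(i)}(0)|\le(1+2\beta)^lj!\,\Lambda .$$

Summing the Taylor series, $|g^{(J)}|/J!\le\rho\Lambda$ on the disc, where $\rho=C^Jj!/J!\le(C/J)^{J/2}$.

Put $X$ in Leja order $z_1,z_2,\dots$. That is, $z_{i+1}$ maximizes $|\chi_i|$ over $X$, where $\chi_i(x)=\prod_{l\le i}(x-z_l)$. The maxima $\tau_i$ are positive for $i\le J$, and they are nonincreasing because $X\subset[0,1]$. Newton's formula reads

$$g(z)=\sum_{i<J}a_i\chi_i(z)+\chi_J(z)\,g[z_1,\dots,z_J,z].$$

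By the Hermite–Genocchi formula, the last divided difference has modulus at most $\rho\Lambda$ on the disc.

Evaluation at $z_{i+1}$ gives $|a_i|\tau_i\le\max_X|g|+\sum_{l<i}|a_l|\tau_l$, and hence $|a_i|\tau_i\le2^i\max_X|g|$. Since $|\chi_i|\le2^i$ on the disc,

$$\Lambda\le4^J\max_X|g|/\tau_J+2^J\rho\Lambda .$$

For large $J$ we have $2^J\rho\le1/2$. The remainder in Newton's formula is then at most $\tau_J\rho\Lambda\le2\cdot4^J\rho\max_X|g|$ on $X$. Thus $\operatorname{dist}([g],V_J)\le\sqrt N(C/J)^{J/2}|[g]|$, which proves the claim. ∎

**Theorem 3:** Let $d=1$. Assume (A1), (A2), $\sigma_0\le\sigma$, and $|x_i-x_j|\ge N^{-B}$ for $i\ne j$. With probability at least $1-Ce^{-ck}$, **every** stable fixed point satisfies

$$m\le C\,\frac{\log N}{\log\log N},$$

and EM converges to such a point from almost every $\gamma^0>0$. The order of this bound is optimal.

*Proof:* Convergence follows from Lemma 3, and optimality from Theorem 2. Recall that $\sigma=1$. By chi-squared tail bounds, with the stated probability,

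$$|\Theta_J\epsilon|^2\le\tfrac{10}9J\quad\text{for all integers }J\ge k. \tag{12}$$

In particular, $|\epsilon|^2+|t|^2\le CN$. Let $\gamma$ be any fixed point.

*Step 1: bounding $\Delta$.* Summing the equations $\gamma_iS_i=\gamma_iQ_i^2$ gives

$$\Delta=t^T(\Sigma^{-1}-\Sigma^{-2})t .$$

The psd matrix $\Sigma^{-1}-\Sigma^{-2}$ is dominated by each of $\Sigma^{-1}$, $I/4$ and $I-\Sigma^{-1}$.

Suppose $\Delta\ge C_3k$, with $C_3$ a sufficiently large constant. Put $J=\lceil3\Delta\rceil$ and $\epsilon'=\epsilon-\Theta_J\epsilon$. Apply the three dominations, in order, to the three terms of $t=f+\Theta_J\epsilon+\epsilon'$. With Lemma 6, this gives

$$\sqrt\Delta\le(f^T\Sigma^{-1}f)^{1/2}+\tfrac12|\Theta_J\epsilon|+\big(\mathbb E|\Pi_Z\epsilon'|^2\big)^{1/2}. \tag{13}$$

The first term is at most 1 by Lemma 7. The second is at most $\sqrt{5\Delta/6}+1$ by (12).

For the third, Lemma 8 gives

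$$|\Pi_Z\epsilon'|\le|\Theta_{\max(J,2|Z|)}\,\epsilon'|+N^{-2}|\epsilon| .$$

The first term on the right vanishes if $2|Z|\le J$. Otherwise $|Z|>3\Delta/2$, and by (12) its square is at most

$$3|Z|\le18(|Z|-\Delta)^2/\Delta .$$

Since $\operatorname{Var}|Z|\le\Delta$, the third term of (13) is bounded by a constant. Thus $\sqrt\Delta\le\sqrt{5\Delta/6}+C$, which is impossible for large $N$. We conclude that $\Delta<C_3k$.

*Step 2: bounding $\gamma$.* Fix $i\in A$. Let $\Sigma_{-i}=\Sigma-\gamma_i\phi_i\phi_i^T$ and $s_i=\phi_i^T\Sigma_{-i}^{-1}\phi_i$. As in [6], the Sherman–Morrison formula turns $Q_i^2=S_i$ into

$$s_i(1+\gamma_is_i)=(\phi_i^T\Sigma_{-i}^{-1}t)^2\le s_i|t|^2 .$$

Hence $\gamma_i\le|t|^2/s_i$.

Apply Lemma 6 with $\gamma_i$ replaced by zero, which does not increase $\Delta$. Then $s_i=\mathbb E|(I-\Pi_Z)\phi_i|^2$, where $i\notin Z$, and $|Z|\le2C_3k$ with probability at least $1/2$.

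Consider any $g=\sum_lw_le^{\beta x_lx}$ with $j\le2C_3k+1$ terms and $\max_l|w_l|=1$. Its values at $0,1/j,\dots,(j-1)/j$ determine $w$ through a Vandermonde system. The nodes $e^{\beta x_l/j}$ are bounded and $\beta N^{-B}/j$-separated, so Lagrange interpolation gives $\|g\|\ge N^{-Ck}$. Lemma 4 with $\Lambda=Cj$ then gives $|[g]|\ge N^{-Ck}$.

The residual $(I-\Pi_Z)\phi_i$ is such a vector $[g]$ multiplied by a factor of at least $\omega(x_i)$, whenever $|Z|\le2C_3k$. Therefore $s_i\ge N^{-Ck}$, and $\|\gamma\|_1\le N^{Ck}\le e^L$.

*Step 3: counting.* Lemma 5 now applies with $b=1$. Every eigenvalue exceeding $N$ contributes at least $1/2$ to $\Delta$, so $n\le2C_3k$. If $\gamma$ is stable, then $m\le2n+Ck\le Ck$. ∎

## 5. CONCLUSIONS

Stability forces the squared distances between the whitened active columns to be Euclidean distances themselves. This gives a quantitative form of linear independence, and it replaces the bound $N$ of [3] by a numerical rank. For the Gaussian RVM under (A1) and (A2), the worst-case number of relevance vectors returned by EM from generic initializations of moderate size has exact order $(\log N/\log\log N)^d$. In one dimension, the upper bound holds for every stable fixed point.

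Theorems 2 and 3 keep the kernel width and the model noise variance fixed. We have not determined for which designs Theorem 3 extends to $d\ge2$.
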